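\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IRD}{\mathsf{IRD}}
\newcommand{\EIRD}{\mathsf{EIRD}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Approximation Thresholds for Recommending\\ to Agents with Short Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the online recommendations problem of Agarwal and Brown. An agent picks one item from each menu of $k$ out of $n$ items, in proportion to unknown scores in $[\lambda,1]$ that are $L$-Lipschitz functions of a discounted memory of its past picks. With long memory, a recommender can compete with the set of \emph{everywhere instantaneously realizable distributions} (EIRD). With short memory a barrier was known, but not how much reward it costs or how long it lasts. We determine both. For constant $\lambda$ and discount factor, $L=n^{\Theta(1)}$, and $\log^3 n\le k\le n/2$, the largest fraction of the EIRD benchmark obtainable in polynomially many rounds is exactly the Kantorovich constant $4\lambda/(1+\lambda)^2$. Every larger fraction, up to the whole benchmark, takes $k^{\Theta(\log n)}$ rounds. The lower bound holds for a fixed, known reward vector, while the matching algorithms allow any oblivious sequence of bandit rewards. For fixed $k$, fixed rewards and discount factor below $1/2$, the largest fraction obtainable at a rate independent of $L$ is $\Theta(\lambda^{1-1/k})$. For menus of two items it is exactly $4\sqrt\lambda/(1+\sqrt\lambda)^2$.
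\end{abstract}

\section{Introduction}

A recommender changes the users it serves, since what a person picks today affects what they will pick tomorrow. \citet{AB22,AB24} model this feedback with a single agent who chooses from menus and whose preferences are an unknown function of its past choices. Their main benchmark is the $\EIRD$ set, which consists of the choice distributions that a suitable random menu could induce in every state of the agent's memory. If memory changes slowly, the recommender can keep an accurate estimate of the current preferences and obtain sublinear regret against this set.

Much less is understood when a few recent choices dominate the memory. \citet[Section 6.2]{AB24} show that regret against $\EIRD$ can then grow linearly for a number of rounds quasipolynomial in $n$. Their construction has menus of size $n/2$ and scores as small as $\Theta(1/n)$, and the benchmark itself earns only $1/n$ per round. It is therefore consistent with a negligible loss whenever scores are bounded below by a constant. It also leaves open whether the long horizon comes from the number of items or from the size of the menu.

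We show that short memory costs a constant fraction of the benchmark, and we identify that fraction. Our starting point is that realizability of a distribution is a linear condition on the \emph{reciprocals} of the scores. Every distribution in $\EIRD$ thus remains realizable when each score is replaced by its harmonic mean over time. A recommender who cannot predict the scores faces something closer to their arithmetic means, because a large menu averages many of them. The worst ratio of these two means on $[\lambda,1]$ is the constant of \citet{Kan48},
\[
\kappa(\lambda)=\frac{4\lambda}{(1+\lambda)^2}.
\]
We prove that a smooth agent can force this loss, and that an efficient algorithm loses no more.

\subsection{Setting}

Each round, the recommender shows $k$ of $n$ items, and the agent picks among them in proportion to its current scores. The scores lie in $[\lambda,1]$ and are $L$-Lipschitz functions of a $\gamma$-discounted average of earlier picks. The recommender sees the pick and its reward. We ask for which $\alpha\le1$, and after how many rounds, it can earn an $\alpha$ fraction of the reward of the best distribution in $\EIRD$, up to a small constant error per round.

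\subsection{Our Results}

In Section~\ref{sec:static} we define a one-round problem in which the scores are random and hidden. Its worst-case approximation ratio $\alpha_k(\lambda)$ satisfies
\[
\alpha_2(\lambda)=\kappa(\sqrt\lambda),\qquad
\lim_{k\to\infty}\alpha_k(\lambda)=\kappa(\lambda),\qquad
\alpha_k(\lambda)=\Theta(\lambda^{1-1/k}),
\]
with absolute constants in the last estimate. At $\lambda=1/4$, for example, the ratio is $8/9$ for pairs and tends to $16/25$ for large menus.

In Section~\ref{sec:barrier} we show that a smooth agent can simulate any instance of the one-round problem for $(1+(k-1)\lambda)^{\Omega(\log L)}$ rounds. During this time no algorithm beats the ratio of that instance. For large menus the construction works for every $\gamma\in(0,1)$, and it forces ordinary regret of $1-O(\sqrt\lambda)$ per round. The earlier barrier needs $\gamma<1/2$ and gives at most $1/n$ per round.

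In Section~\ref{sec:algs} we give matching algorithms. One attains the ratio $(1-1/k)\kappa(\lambda)$ efficiently. Another attains the whole benchmark after $\poly(n)\cdot k^{O(\log L)}$ rounds, so the quasipolynomial barrier disappears for menus of constant size. A reduction based on random delays extends both algorithms to adversarial rewards. By comparison, the short-memory algorithm of \citet{AB24} targets a different set, and it requires scale-bounded preferences and rewards that change rarely.

Section~\ref{sec:thresholds} combines these results into the thresholds stated in the abstract.

\subsection{Related Work}

\paragraph{Adaptive preferences}
The model and benchmark are due to \citet{AB22}. \citet{AB24} add discounting and obtain regret $\tilde O(T^{1-c/4})$ for memory horizon $T^c$. We use their menu-time lemma, and our lower bound builds on their idea of assigning independent random scores to truncated histories. \citet{BPR24} treat the problem as nonlinear control, with $O(\sqrt T)$ regret for known, locally controllable dynamics and extensions to unknown dynamics under further regularity. \citet{YWW26} learn a parametric history-dependent logit model. We know of no earlier approximation threshold for $\EIRD$.

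\paragraph{Adversarial choice models}
When logit scores change adversarially, regret against the best fixed menu is exponential in $k$; see \citet{HWC21}, and \citet{CP26} for a related model. Both papers obtain upper bounds by treating menus as arms, as we do for small $k$. Restricting a benchmark by the adversary's realized behavior also appears in opportunistic approachability \citep{BMS14}.

\paragraph{The value of personalization}
Our one-round problem is assortment optimization under a mixed logit model. \citet{ET23} and \citet{GB21} compare a single assortment with assortments tailored to each customer, and the gap can grow with the number of types or products. Our comparator must induce the same choice distribution for all types, and our bounds depend only on $k$ and $\lambda$.

\paragraph{Learning with approximation oracles}
\citet{KKL09} turn an approximate linear optimizer into an online algorithm by running gradient descent on points that may be infeasible. Our reduction follows this plan. The additional difficulty is that the agent's state could be correlated with the reward sequence. We remove this correlation by combining a random delay with a coupling in the style of \citet{DF37}.

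\section{Preliminaries}

We write $\Delta(n)$ for the simplex, $e_i$ for its vertices, and $f(K)=\sum_{j\in K}f_j$. Reciprocals of vectors are coordinatewise. Throughout, $2\le k<n$, $\lambda,\gamma\in(0,1)$, and $\epsilon\in(0,1/2]$.

\subsection{Interaction Model}

A preference model is a map $M:\Delta(n)\to[\lambda,1]^n$. In round $t$ the agent has memory $v_t$ and scores $f_t=M(v_t)$. Shown a $k$-item menu $K$, it picks $i_t=i\in K$ with probability $p_i(K,f_t)$, where $p_i(K,f)=f_i/f(K)$. For $i\in K$ we always have
\begin{equation}\label{eq:prob}
\frac\lambda k\;\le\; p_i(K,f)\;\le\;\rho:=\frac1{1+(k-1)\lambda}.
\end{equation}
The recommender observes $i_t$ and $r_t(i_t)$, where $r_1,\dots,r_T\in[0,1]^n$ are fixed in advance. It knows all parameters, but not $M$ or the rewards.

\subsection{Realizable Distributions}

Let $\IRD(f)$ be the convex hull of the vectors $p(K,f)$ over all menus, and let $\EIRD(M)=\bigcap_v\IRD(M(v))$. We consider only models for which this set is nonempty. Define $\OPT(d)=\max_{x\in\EIRD(M)}\ip dx$, and define the $\alpha$-regret as
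\[
\Reg_\alpha(T)=\alpha\max_{x\in\EIRD(M)}\sum_{t=1}^T\ip{r_t}{x}-\E\sum_{t=1}^T r_t(i_t).
\]

\begin{lemma}[\citealp{AB24}]\label{lem:menu}
Let $x\in\Delta(n)$ and $u=1/f$. Then $x\in\IRD(f)$ if and only if $kx_iu_i\le\ip xu$ for every $i$.
\end{lemma}

It follows that $\mathcal U_x=\{u\in[1,1/\lambda]^n:x\in\IRD(1/u)\}$ is convex. Both our lower bound and our algorithms rely on this fact.

\subsection{Discounted Memory and Smoothness}

The initial memory $v_1$ is arbitrary, and $v_{t+1}=\sum_{s\le t}\gamma^{t-s}e_{i_s}/\sum_{s\le t}\gamma^{t-s}$. The memory horizon is $H=1/(1-\gamma)$. For $t>h$ there is some $w\in\Delta(n)$ with
\begin{equation}\label{eq:memory}
v_t=(1-\gamma)\sum_{b=0}^{h-1}\gamma^b e_{i_{t-1-b}}+\gamma^h w .
\end{equation}
A model is \emph{$(\lambda,L)$-smooth} if each score is $L$-Lipschitz in the $\ell_1$ norm. In that case two histories, of any lengths, that share their last $h$ picks have scores within $2L\gamma^h$ of each other. We do not require the scores to have a constant sum (see the remark in Appendix~\ref{app:barrier}).

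\subsection{Online Learning Tools}

We use two standard bounds. First, consider $N$ arms with rewards in $[0,1]$, whose conditional means $m_t(a)$ may depend on the past. Over $B$ pulls, EXP3 earns at least $\max_a\E\sum_t m_t(a)-\sqrt{2NB\ln N}$ in expectation \citep[Theorem 3.1]{BC12}. Second, consider a convex set of diameter at most $D$ and any $N$ linear objectives with gradients of Euclidean norm at most $G$. Projected online gradient ascent (OGA) with step size $D/(G\sqrt N)$ has regret at most $DG\sqrt N$ \citep{Zin03}.

\section{The Price of Hidden Scores}\label{sec:static}

\begin{definition}[Hidden-Score Instances]
An \emph{instance} $I=(\nu,x,d)$ consists of a finitely supported distribution $\nu$ on $[\lambda,1]^n$, a point $x$ that lies in $\IRD(f)$ for every $f$ in the support of $\nu$, and rewards $d\in[0,1]^n$ with $\ip dx>0$. Its \emph{value} is $\val(I)=\max_K\E_{f\sim\nu}\ip d{p(K,f)}$, and its \emph{ratio} is $\val(I)/\ip dx$. We let $\alpha_k(\lambda)$ be the infimum of the ratio over all $n$ and all instances.
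\end{definition}

An instance can be \emph{padded} with items of score $1$, reward $0$ and $x_j=0$. This leaves its value unchanged, because replacing such an item by an unused original item never lowers the reward of a menu.

\begin{theorem}\label{thm:static}
For all $k\ge2$ and $\lambda\in(0,1)$:
\begin{enumerate}
\item[(a)] $\alpha_2(\lambda)=\kappa(\sqrt\lambda)$;
\item[(b)] $\kappa(\lambda)\le\alpha_k(\lambda)\le\kappa(\lambda)\cdot\frac k{k-1}\left(1+\frac1{2k\lambda}\right)$;
\item[(c)] $\frac1{16e}\lambda^{1-1/k}\le\alpha_k(\lambda)\le9\lambda^{1-1/k}$.
\end{enumerate}
\end{theorem}

The lower bounds in (a) and (b) compare $\nu$, one menu at a time, with its vector of harmonic mean scores. All three upper bounds come from one family of instances.

Fix $1\le s<k$ and let $m=k-s$. Fix $q\in(0,1)$ and an integer $N$ such that $qN$ is an integer and $qN\ge m$. There are $N$ \emph{fillers} with reward $0$. A uniformly random set of $qN$ fillers has score $\lambda$, and the others have score $1$. There are also $s$ \emph{prizes} with reward $1$, whose score is the harmonic mean $a=(q/\lambda+1-q)^{-1}$ of the filler scores. The point $x$ puts mass $1/k$ on each prize and is uniform on the fillers.

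\begin{lemma}\label{lem:family}
This is an instance with $\ip dx=s/k$. Its ratio is at most $\E[ka/(sa+F)]$, where $F$ is a sum of $m$ independent variables, each equal to $\lambda$ with probability $q$ and to $1$ otherwise. For $q=1/2$ the ratio is at most $\kappa(\lambda)\cdot\frac km\left(1+\frac1{2k\lambda}\right)$.
\end{lemma}

A recommender who sees the scores can surround the prizes with weak fillers, while one who does not must rely on luck. The exponent $1-1/k$ arises from balancing the chance $q^{k-1}$ that all fillers shown are weak against the ratio of about $\lambda/q$ obtained otherwise. Proofs are in Appendix~\ref{app:static}.

\section{Barriers for Smooth Models}\label{sec:barrier}

We next show that a deterministic, smooth agent can behave as if its scores were redrawn in every round.

\begin{theorem}\label{thm:barrier}
Let $I=(\nu,x,d)$ be an instance and let $h\ge1$ be an integer. Suppose that one of the following holds:
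\begin{enumerate}
\item[(A)] $\gamma<1/2$, $h'=h$, and $L\ge 2\gamma^{-h}/(\lambda(1-2\gamma))$;
\item[(B)] $h'=h+\lceil H\ln(2H^2)\rceil$, $2h'^2\rho\le\epsilon$, and $L\ge4H^2\gamma^{-h}/\lambda$.
\end{enumerate}
Then there is a distribution over $(\lambda,L)$-smooth models $M$, each with $x\in\EIRD(M)$, such that under the constant rewards $r_t=d$ every algorithm satisfies
\[
\E\sum_{t=1}^T d(i_t)\le(\val(I)+3\epsilon)\,T\qquad\text{whenever}\quad 2h'/\epsilon\le T\le\epsilon\,(1+(k-1)\lambda)^h .
\]
\end{theorem}

We assign an independent draw from $\nu$ to each possible list of the last $h$ picks. Whatever menus are shown, the agent's own randomness makes the current list new with high probability. Two further steps are needed. First, the scores must extend to the whole simplex while keeping $x$ realizable, which we achieve by interpolating their reciprocals inside $\mathcal U_x$. Second, for $\gamma\ge1/2$ the memory need not determine the recent picks. It does determine them when they are distinct, and large menus make this likely. The proof is in Appendix~\ref{app:barrier}.

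\section{Targeting a Fraction of $\EIRD$}\label{sec:algs}

We first treat a known reward vector, and then reduce adversarial rewards to that case. Proofs for this section are in Appendix~\ref{app:algs}.

\begin{definition}[Planners]
An \emph{$(\alpha,\epsilon,B)$-planner} receives $d\in[0,1]^n$ and chooses menus for $B$ rounds, using only $d$, its own coins, and the picks in those rounds. After any history, the expected average of $d(i_t)$ over these rounds is at least $\alpha\,\OPT(d)-\epsilon$.
\end{definition}

\subsection{Planning without Predicting Scores}

\begin{theorem}\label{thm:plan}
The following planners exist for all preference models, smooth or not:
\begin{enumerate}
\item[(a)] an $(\alpha_k(\lambda),\epsilon,B)$-planner with $B=O(kn^k\epsilon^{-2}\log n)$;
\item[(b)] a $(\kappa(\lambda'),3\epsilon,B)$-planner, where $\lambda'=(1-1/k)\lambda$, with $B=\poly(n,1/\epsilon)$ and $\poly(n,1/\epsilon)$ arithmetic operations per round.
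\end{enumerate}
\end{theorem}

Note that $\kappa(\lambda')\ge(1-1/k)\kappa(\lambda)$. The first planner is EXP3 over menus. The second guesses an attainable reward level $R$ and runs Algorithm~\ref{alg:fill}. This algorithm always shows the items worth more than $R$, and it penalizes any other item when the agent picks it. It never estimates a score.

\begin{algorithm}[h]
\caption{(Filling the Menu at Level $R$).}\label{alg:fill}
\begin{algorithmic}
\STATE Input: $d$, $R\in[0,1]$, and a length $B_0$. Let $A=\{i:d_i>R\}$, $C=[n]\setminus A$, $m=k-|A|$.
\STATE If $m\le0$, show $k$ items of $A$ for all $B_0$ rounds and stop.
\STATE Let $\eta=\sqrt{2k\ln n/(nB_0)}$. For $j\in C$, let $c_j=R-d_j$ and $z_j=1$.
\FOR{$t=1$ to $B_0$}
\STATE Draw an $m$-set $S\subseteq C$ with probability $P_t(S)\propto\prod_{j\in S}z_j$, and let $\pi_{t,j}=P_t(j\in S)$.
\STATE Show $A\cup S$. If the agent picks $j\in C$, multiply $z_j$ by $\exp(-\eta c_j/\pi_{t,j})$.
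\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Outlasting the Barrier}

From now on, $g$ denotes the least positive integer with $2LH\gamma^g\le\lambda\epsilon$. The last $g$ picks determine the scores up to a factor $e^{\epsilon}$. There are $n^g$ such lists, but the recommender can avoid visiting most of them.

\begin{theorem}\label{thm:tree}
For $(\lambda,L)$-smooth models there is a $(1,O(\epsilon),B)$-planner with $B=\poly(n,1/\lambda,1/\epsilon)\cdot k^{O(g/\epsilon)}$.
\end{theorem}

The planner works in short episodes and commits to one menu for each within-episode history. These histories form a $k$-ary tree. As in sparse sampling \citep{KMN02}, the size of the tree does not depend on the size of the state space.

\subsection{Adversarial Rewards via Random Delays}

A planner controls how often each item is picked, but not when. If rewards vary, the agent might favor each item just when its reward is low. Algorithm~\ref{alg:delay} prevents this by showing a fixed menu for a random number of rounds. Afterwards the agent's behavior is nearly independent of the absolute time, so we effectively face a moving average of the rewards.

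\begin{algorithm}[h]
\caption{(Planning with Random Delays).}\label{alg:delay}
\begin{algorithmic}
\STATE Let $W=g\lceil\lambda^{-g}\ln\frac1\epsilon\rceil$, $Q=\lceil\frac k\lambda\ln\frac1\epsilon\rceil$, $N=\lceil nQ/\epsilon^2\rceil$.
\STATE Let $P=NB+nQ$, $J=\lceil P/\epsilon\rceil$, $G=\lceil(W+J)/(\epsilon P)\rceil$. Fix a menu $K_0$.
\STATE Start an outer OGA on $Y=\{y\in\mathbb R^n_{\ge0}:\|y\|_1\le1\}$.
\FOR{each stage of $W+J+GP$ rounds}
\STATE Get $y$ from the outer OGA. Draw $U$ uniformly from $\{0,\dots,J-1\}$.
\STATE Show $K_0$ for $U+W$ rounds.
\FOR{each of $G$ blocks}
\STATE Start an inner OGA on $[0,1]^n$.
\FOR{$b=1$ to $N$}
\STATE Get $d_b$ from the inner OGA, and run the planner on $d_b$.
\STATE Let $\hat p_b$ be the empirical distribution of its $B$ picks. Give the inner OGA the gradient $y-\hat p_b$.
\ENDFOR
\STATE For each $i$, show a menu containing $i$ for $Q$ rounds. Record the reward at the first pick of $i$ in these rounds, or $0$ if there is none.
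\ENDFOR
\STATE Show $K_0$ for $J-U$ rounds.
\STATE Let $\hat r$ and $\bar d$ be the stage averages of the recorded reward vectors and of the $d_b$.
\STATE Give the outer OGA the gradient $\hat r-\bar d$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:delay}
Given an $(\alpha,\epsilon,B)$-planner with $\alpha\in[0,1]$, Algorithm~\ref{alg:delay} has $\Reg_\alpha(T)=O(\epsilon T)$ for every $(\lambda,L)$-smooth model, every reward sequence, and every
\[
T\ge\poly(n,1/\lambda,1/\epsilon)\cdot(B+g\lambda^{-g}).
\]
\end{theorem}

For fixed $\lambda$ and $\gamma$, the term $g\lambda^{-g}$ is polynomial in $L/\epsilon$ and independent of $k$. With large menus, the agent therefore forgets the time long before its preferences can be learned.

\section{Thresholds for Short Memory Horizons}\label{sec:thresholds}

Let $T^*(\alpha,\epsilon)$ be the least $T_0$ such that, for each $T\ge T_0$, some algorithm guarantees $\Reg_\alpha(T)\le\epsilon T$ for all $(\lambda,L)$-smooth models and all reward sequences.

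\begin{corollary}[Large Menus]\label{cor:large}
Fix $\lambda,\gamma\in(0,1)$ and $\alpha\in(0,1]$. Let $L=n^{\Theta(1)}$ and $\log^3n\le k\le n/2$. For every sufficiently small constant $\epsilon$,
\[
T^*(\alpha,\epsilon)=\begin{cases}n^{O(1)}&\text{if }\alpha\le\kappa(\lambda),\\[2pt] k^{\Theta(\log n)}&\text{if }\alpha>\kappa(\lambda).\end{cases}
\]
The first bound is attained in polynomial time. The lower bound holds for a fixed, known reward vector.
\end{corollary}

\begin{corollary}[Small Menus]\label{cor:small}
Fix $k$, $\lambda$ and $\gamma<1/2$.
\begin{enumerate}
\item[(a)] For constant rewards, $\alpha_k(\lambda)$-regret $O(\sqrt{n^kT\log n})$ is attainable regardless of $L$.
\item[(b)] For $\alpha>\alpha_k(\lambda)$, small enough $\epsilon$ and large enough $n$, we have $T^*(\alpha,\epsilon)\ge L^{\Omega(1)}$ as $L\to\infty$, even for a fixed, known reward vector.
\item[(c)] For every fixed $\epsilon$, we have $T^*(1,\epsilon)\le\poly(n,L)$.
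\end{enumerate}
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}. Three questions remain open. We have no closed form for $\alpha_k(\lambda)$ at fixed $k\ge3$. Our lower bound does not cover small menus when $\gamma\ge1/2$. Finally, the exponent in Theorem~\ref{thm:tree} has a factor $1/\epsilon$ that is absent from Theorem~\ref{thm:barrier}.

\appendix

\section{Omitted Proofs for Section~\ref{sec:static}}\label{app:static}

We will repeatedly use the following consequence of the AM--GM inequality:
\begin{equation}\label{eq:amgm}
1+\beta-\beta u\le\frac1{\kappa(\beta)\,u}\qquad\text{for all }\beta,u>0.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:family}}

In every draw the reciprocal scores of the fillers average to $1/a$, so $\ip xu=1/a$. A prize has $kx_iu_i=1/a$, and a filler has $kx_ju_j\le m/(N\lambda)\le q/\lambda\le1/a$. By Lemma~\ref{lem:menu}, $x$ is realizable in every draw.

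Replacing a filler by a missing prize raises the reward for every score vector. A best menu therefore contains all $s$ prizes and $m$ fillers, whose scores are a sample without replacement. The expectation of a continuous convex function of a sample sum can only increase when sampling is done with replacement \citep[Theorem 4]{Hoe63}. Hence $\val\le\E[sa/(sa+F)]$, which gives the first bound.

For $q=1/2$ we have $a=2\lambda/(1+\lambda)$. Let $X=sa+F$ and $\mu=\E X$. Then $\mu\ge m(1+\lambda)/2$, $X\ge k\lambda$ and $\mathrm{Var}(X)\le m/4$. It follows that
\[
\E\frac1X=\frac1\mu+\E\frac{(X-\mu)^2}{\mu^2X}\le\frac1\mu\Big(1+\frac1{2k\lambda}\Big).
\]
Since $ka/\mu\le\kappa(\lambda)k/m$, the second bound follows. \qed

\subsection{Proof of Theorem~\ref{thm:static}}

\paragraph{Upper bounds.}
Take $s=1$ in Lemma~\ref{lem:family}. Every rational $q$ is allowed and the bound is continuous in $q$, so $\alpha_k(\lambda)\le\E[ka/(a+F)]$ for all $q\in(0,1)$. The choice $q=1/2$ gives (b).

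For (a), take $q=\sqrt\lambda/(1+\sqrt\lambda)$, so that $a=\sqrt\lambda$. The bound equals
\[
\frac{2q}{1+\sqrt\lambda}+\frac{2(1-q)\sqrt\lambda}{1+\sqrt\lambda}=\kappa(\sqrt\lambda).
\]

For (c), let $X\sim\mathrm{Bin}(k-1,1-q)$ count the terms of $F$ that equal $1$. If $X\ge1$, then $a/(a+F)\le2a/(X+1)$. Also $\E[1/(X+1)]\le1/(k(1-q))$ and $a\le\lambda/q$. Thus
\[
\alpha_k(\lambda)\le kq^{k-1}+\frac{2\lambda}{q(1-q)},
\]
which is at most $9\lambda^{1-1/k}$ for $q=\lambda^{1/k}/2$.

\paragraph{Lower bounds in (a) and (b).}
Fix an instance, and let $u=1/f$, $\bar u=\E_\nu u$ and $\tilde f=1/\bar u$. Since $\mathcal U_x$ is convex, $x\in\IRD(\tilde f)$. Some menu $K$ therefore has $\ip d{p(K,\tilde f)}\ge\ip dx$. It suffices to compare $\E\,p_i(K,f)$ with $p_i(K,\tilde f)$ for each $i\in K$.

On $[1,1/\lambda]$ the function $1/u$ lies below its chord $1+\lambda-\lambda u$. By \eqref{eq:amgm}, $\E f_j\le\tilde f_j/\kappa(\lambda)$. The Cauchy--Schwarz and power mean inequalities then give
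\[
\E\frac{f_i}{f(K)}\ge\frac{(\E\sqrt{f_i})^2}{\E f(K)}\ge\frac{\tilde f_i}{\E f(K)}\ge\kappa(\lambda)\,p_i(K,\tilde f).
\]
This proves (b).

For (a), let $K=\{i,j\}$. By Cauchy--Schwarz,
\[
\E\,p_i(K,f)=\E\frac{u_j}{u_i+u_j}\ge\frac{(\E\sqrt{u_j})^2}{\bar u_i+\bar u_j}.
\]
Let $b=1/\sqrt\lambda$. Since $\sqrt{u_j}\in[1,b]$, we have
\[
\bar u_j\le(1+b)\,\E\sqrt{u_j}-b\le\frac{(1+b)^2}{4b}(\E\sqrt{u_j})^2=\frac{(\E\sqrt{u_j})^2}{\kappa(\sqrt\lambda)}.
\]
Hence $\E\,p_i(K,f)\ge\kappa(\sqrt\lambda)\,p_i(K,\tilde f)$.

\paragraph{Lower bound in (c).}
Let $V=\ip dx$ and $A=\{i:d_i\ge V/2\}$, so that $\sum_{i\in A}d_ix_i\ge V/2$. If $|A|\ge k$, any menu inside $A$ earns at least $V/2$. Otherwise let $m=k-|A|$, which lies between $1$ and $k-1$. Draw a set $S$ of $m$ items outside $A$ one at a time, each with probability proportional to $x_j$ among the items not yet drawn. This is possible because a realizable $x$ has at least $k$ positive entries.

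Fix $f$ in the support of $\nu$, and let $Z=\ip xu/k$. By Lemma~\ref{lem:menu}, $x_ju_j\le Z$ for all $j$, so $\sum_{A}d_if_i\ge V/(2Z)$. The menu $A\cup S$ earns at least
\begin{equation}\label{eq:crowd}
\frac{\sum_Ad_if_i}{f(A)+f(S)}\ge\frac V4\,\xi,\qquad\text{where }\xi=\min\Big\{1,\frac1{Zf(S)}\Big\}.
\end{equation}
Let $\tau=1/(mZ)$. Since $f(S)\le m$, we always have $\xi\ge\min\{1,\tau\}$.

For a second bound, call $j\notin A$ \emph{weak} if $u_j\ge Z/2$. The other items outside $A$ contribute at most $Z/2$ to $\ip xu$. After $l<m$ draws, the remaining weak items therefore contribute at least
\[
kZ-(|A|+l)Z-Z/2\ge(m-l)Z/2,
\]
so their mass under $x$ is at least $\lambda(m-l)Z/2$. All $m$ draws are thus weak with probability at least $m!\,(\lambda Z/2)^m\ge(\lambda/(2e\tau))^m$. In that event $Zf(S)\le2m\le2^m$. Hence $\E_S\,\xi\ge(\lambda/(4e\tau))^m$.

Let $\tau_0=(\lambda/(4e))^{m/(m+1)}$. The first bound gives $\E_S\,\xi\ge\tau_0$ when $\tau\ge\tau_0$, and the second gives it when $\tau<\tau_0$. Moreover $\tau_0\ge\lambda^{1-1/k}/(4e)$. The law of $S$ does not depend on $f$, so averaging \eqref{eq:crowd} shows that some menu has value at least $V\lambda^{1-1/k}/(16e)$. \qed

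\section{Proof of Theorem~\ref{thm:barrier}}\label{app:barrier}

\paragraph{Separating histories.}
In case (A), call every word $\sigma=(\sigma_0,\dots,\sigma_{h'-1})\in[n]^{h'}$ \emph{admissible}. In case (B), call it admissible if its letters are distinct. For $c\in[n]^h$ let
\[
V_c=\Big\{(1-\gamma)\sum_{b<h'}\gamma^be_{\sigma_b}+\gamma^{h'}w\;:\;\sigma\text{ is admissible and begins with }c,\ w\in\Delta(n)\Big\},
\]
and discard the words $c$ for which $V_c$ is empty. Let $\delta=(1-2\gamma)\gamma^h$ in case (A) and $\delta=\gamma^h/(2H^2)$ in case (B). In both cases $L\ge2/(\lambda\delta)$.

We claim that distinct sets $V_c$ and $V_{c'}$ are at $\ell_1$ distance at least $\delta$. Let $v\in V_c$ and $v'\in V_{c'}$ arise from $\sigma$ and $\sigma'$. Let $b<h$ be the first index where these words differ, and let $j=\sigma_b$.

In case (A), the terms before index $b$ agree, and the terms after it have total mass $\gamma^{b+1}$. Thus $v_j-v'_j\ge(1-\gamma)\gamma^b-\gamma^{b+1}\ge\delta$.

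In case (B), the letter $j$ occurs in $\sigma'$ at most once, and only after index $b$. Using $\gamma^{h'-h}\le1/(2H^2)$, we get
\[
v_j-v_j'\ge(1-\gamma)\gamma^b-(1-\gamma)\gamma^{b+1}-\gamma^{h'}\ge\gamma^h/H^2-\gamma^{h'}\ge\delta .
\]

\paragraph{The model.}
For each $c$, independently draw $f^c\sim\nu$ and let $u^c=1/f^c$. Fix any $u^0\in\mathcal U_x$. Define
\[
\psi_c(v)=\max\Big\{0,\,1-\frac{2\,\dist_1(v,V_c)}\delta\Big\},\qquad
u(v)=u^0+\sum_c\psi_c(v)(u^c-u^0),\qquad M(v)=\frac1{u(v)}.
\]
By separation, at most one $\psi_c(v)$ is positive. We write $c(v)$ for that word when it exists. Thus $u(v)$ is a convex combination of two points of $\mathcal U_x$. It follows that $M(v)\in[\lambda,1]^n$ and $x\in\EIRD(M)$.

Each coordinate of $u$ is $2/(\lambda\delta)$-Lipschitz. This is immediate for two points $v,v'$ unless $c=c(v)$ and $c'=c(v')$ both exist and differ. In that case the triangle inequality gives $\psi_c(v)+\psi_{c'}(v')\le2\|v-v'\|_1/\delta$, which yields the same bound. Since $u\ge1$, taking reciprocals does not increase the Lipschitz constant. So $M$ is $(\lambda,L)$-smooth.

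\paragraph{Most rounds are fresh.}
Call round $t$ \emph{fresh} if $v_t\in V_c$ for a word $c$ that is not $c(v_s)$ for any $s<t$. We may postpone drawing $f^c$ until the first round with $c(v_t)=c$. In a fresh round, the scores therefore have law $\nu$ given the past and the menu, and the expected reward is at most $\val(I)$.

Fix $t>2h'$, and write $c_s=(i_{s-1},\dots,i_{s-h})$. In case (B), by \eqref{eq:prob}, the last $2h'$ picks contain a repetition with probability at most $2h'^2\rho\le\epsilon$. Outside this event, and always in case (A), equation \eqref{eq:memory} gives $v_s\in V_{c_s}$ for $t-h<s\le t$. Round $t$ is then fresh unless
\[
c_t=c(v_s)\text{ for some }s\le t-h,\qquad\text{or}\qquad c_t=c_s\text{ for some }t-h<s<t.
\]
For a given $s$, either equality requires each of $i_{t-h},\dots,i_{t-1}$ to equal an item determined before that pick is made. By \eqref{eq:prob} this has probability at most $\rho^h$. So round $t$ fails to be fresh with probability at most $\epsilon+T\rho^h\le2\epsilon$.

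The total expected reward is at most $2h'+(\val(I)+2\epsilon)T\le(\val(I)+3\epsilon)T$. \qed

\paragraph{Remark.}
\citet{AB24} normalize the scores to a constant sum for convenience. For the unpadded instances of Lemma~\ref{lem:family} we can do the same. Take $u^0=(1/a,\dots,1/a)$, which lies in $\mathcal U_x$, and rescale $M(v)$ so that its sum is the common sum of the vectors $f^c$. As $\psi_c$ decreases, all ratios of scores move toward $1$, so the rescaled scores stay in $[\lambda,1]$. Choice probabilities are unchanged, and $L$ grows by a factor of at most $2/\lambda^2$.

\section{Omitted Proofs for Section~\ref{sec:algs}}\label{app:algs}

In the analysis of each planner, expectations are conditional on the history before it starts.

\subsection{Proof of Theorem~\ref{thm:plan}}

For (a), run EXP3 with one arm per menu. Let $\nu$ be the law of $f_t$ at a uniformly random one of the $B$ rounds, and let $x\in\EIRD(M)$ attain $\OPT(d)$. We may assume $\OPT(d)>0$, so that $I=(\nu,x,d)$ is an instance. EXP3 then earns at least
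\begin{equation}\label{eq:exp3}
B\,\val(I)-\sqrt{2kn^kB\ln n}\;\ge\; B\,\alpha_k(\lambda)\,\OPT(d)-\sqrt{2kn^kB\ln n},
\end{equation}
which proves (a).

For (b) we need two lemmas. The first is a form of the monotonicity theorem of \citet{Efr65}, and we include a short proof.

\begin{lemma}\label{lem:swap}
Let $P(S)\propto\prod_{l\in S}z_l$ be a distribution on the $m$-subsets of $C$, with positive weights and $1\le m<|C|$, and let $j\in C$. We can couple $S\sim P$ and $S'\sim P(\cdot\mid j\in S)$ so that either $S'=S$, or $S'$ is obtained by replacing one element of $S$ with $j$.
\end{lemma}

\begin{proof}
We first show, by induction on the ground set, that such random sets of sizes $m-1$ and $m$ can be coupled so that the smaller lies inside the larger. This is trivial if $m=1$ or if the larger set is the whole ground set. Otherwise fix an element $l$, and let $E_r$ be the $r$th elementary symmetric polynomial of the other weights. A set of size $r$ contains $l$ with odds $z_lE_{r-1}/E_r$. These odds are nondecreasing in $r$ by Newton's inequalities, so we can couple the membership of $l$ monotonically. If the two sets agree on $l$, we apply induction. If only the larger contains $l$, their remaining parts have the same law and can be taken equal.

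Now draw $S\sim P$. If $j\in S$, let $S'=S$. Otherwise use the coupling on $C\setminus\{j\}$ to remove one element from $S$, and then add $j$.
\end{proof}

\begin{lemma}\label{lem:fill}
If $R\le\kappa(\lambda')\,\OPT(d)$, then Algorithm~\ref{alg:fill} satisfies $\E\sum_td(i_t)\ge RB_0-\sqrt{2nkB_0\ln n}$.
\end{lemma}

\begin{proof}
The case $m\le0$ is immediate. Let $\phi_{t,j}$ be the probability that $j$ is picked in round $t$, given the past and given that $j$ is in the menu.

\emph{Exponential weights.} The algorithm runs exponential weights on $m$-sets with the nonnegative losses $\hat\ell_t(S)=\sum_{j\in S}c_j\mathbf 1\{i_t=j\}/\pi_{t,j}$. For any fixed $S^*$, the standard bound gives
\[
\sum_t\E_{S\sim P_t}\hat\ell_t(S)\le\sum_t\hat\ell_t(S^*)+\frac{k\ln n}\eta+\frac\eta2\sum_t\E_{S\sim P_t}\hat\ell_t(S)^2 .
\]
Here $\E_{S\sim P_t}\hat\ell_t(S)=(R-d(i_t))\mathbf 1\{i_t\in C\}$. Also $\E_{S\sim P_t}\hat\ell_t(S)^2=\sum_{j\in C}c_j^2\mathbf 1\{i_t=j\}/\pi_{t,j}$, whose conditional mean is at most $n$. Taking expectations,
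\begin{equation}\label{eq:ew}
\E\sum_t(d(i_t)-R)\ge\sum_{i\in A}(d_i-R)\,\E\sum_t\phi_{t,i}-\sum_{j\in S^*}c_j\,\E\sum_t\phi_{t,j}-\sqrt{2nkB_0\ln n}.
\end{equation}

\emph{Pick probabilities.} Let $w_t=\E_{S\sim P_t}[1/f_t(A\cup S)]$ and $u_t=1/f_t$. For $i\in A$ we have $\phi_{t,i}=w_tf_{t,i}$. For $j\in C$, couple $S$ and $S'$ as in Lemma~\ref{lem:swap}. Let $F_0=f_t(A\cup S')-f_{t,j}$, which is at least $b:=(k-1)\lambda$. In both cases of that lemma, $f_t(A\cup S)\le F_0+1$. Hence
\[
f_t(A\cup S)\cdot\frac{f_{t,j}}{f_t(A\cup S')}\le\frac{f_{t,j}(F_0+1)}{F_0+f_{t,j}}\le\frac{f_{t,j}(b+1)}{b+f_{t,j}}=\frac{b+1}{bu_{t,j}+1}\le1+\lambda'-\lambda'u_{t,j}.
\]
The last step bounds a convex function of $u_{t,j}\in[1,1/\lambda]$ by its chord. Dividing by $f_t(A\cup S)$ and averaging over the coupling gives $\phi_{t,j}\le w_t(1+\lambda'-\lambda'u_{t,j})$.

Define the deterministic quantities $\mathcal W=\E\sum_tw_t$ and $\bar u=\E[\sum_tw_tu_t]/\mathcal W$, and write $\kappa'=\kappa(\lambda')$. Jensen's inequality and \eqref{eq:amgm} give
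\begin{equation}\label{eq:phi}
\E\sum_t\phi_{t,i}\ge\frac{\mathcal W}{\bar u_i}\quad(i\in A),\qquad\qquad
\E\sum_t\phi_{t,j}\le\frac{\mathcal W}{\kappa'\bar u_j}\quad(j\in C).
\end{equation}

\emph{The comparator.} Let $x\in\EIRD(M)$ attain $\OPT(d)$. Every $u_t$ lies in $\mathcal U_x$, so $\bar u$ does too. With $Z=\ip x{\bar u}/k$, the numbers $\mu_j=x_j\bar u_j/Z$ lie in $[0,1]$ and sum to $k$. In particular, $1/\bar u_i\ge x_i/Z$ and $\sum_{j\in C}\mu_j\ge m$.

Let $S^*$ consist of the $m$ items of $C$ with smallest $c_j/\bar u_j$, and let $\Gamma=\sum_{j\in C}c_jx_j\le R$. Then
\[
\sum_{j\in S^*}\frac{c_j}{\bar u_j}\le\sum_{j\in C}\frac{\mu_jc_j}{\bar u_j}=\frac\Gamma Z,
\qquad
\sum_{i\in A}\frac{d_i-R}{\bar u_i}\ge\frac{\ip dx-R+\Gamma}{Z}\ge\frac{R/\kappa'-R+\Gamma}Z .
\]
By \eqref{eq:phi}, the first two terms on the right of \eqref{eq:ew} total at least $\frac{\mathcal W}Z(1/\kappa'-1)(R-\Gamma)\ge0$.
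\end{proof}

To prove (b), run EXP3 with the multiples of $\epsilon$ in $[0,1]$ as arms. Pulling arm $R$ means running a fresh copy of Algorithm~\ref{alg:fill} for $B_0=\lceil2nk\epsilon^{-2}\ln n\rceil$ rounds and returning the average of $d(i_t)$. By Lemma~\ref{lem:fill}, the largest arm $R\le\kappa(\lambda')\,\OPT(d)$ has conditional mean at least $\kappa(\lambda')\,\OPT(d)-2\epsilon$ after every history. So $O(\epsilon^{-3}\log(1/\epsilon))$ pulls suffice. Sampling from $P_t$ and computing $\pi_{t,j}$ take $\poly(n)$ operations, using the recurrence for elementary symmetric polynomials. \qed

\subsection{Proof of Theorem~\ref{thm:tree}}

\paragraph{The planner.}
Let $D=\lceil g/\epsilon\rceil$. An episode lasts at most $D$ rounds and shows a fixed menu $K_0$ in its first $g$ rounds. In each later round, the current \emph{node} is the list of picks made so far in the episode.

A node is \emph{open} for its first $(n-1)Q$ visits, where $Q$ is set below. For each $j\ne1$, we use $Q$ of these visits to show a fixed menu containing items $1$ and $j$. The episode ends immediately after any round at an open node. When these visits are complete, we set $\hat f_1=1$, and we let $\hat f_j$ be the ratio of the counts of $j$ and $1$ in the $Q$ visits for $j$. The node then \emph{commits} permanently to a menu that maximizes $\ip d{p(K,\hat f)}$, or to any menu if a count is zero. At a committed node we show its menu and continue the episode.

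\paragraph{Analysis.}
Episodes continue only through $K_0$ and committed menus. Each list therefore has at most $k$ extensions that are ever visited, and at most $k^D$ nodes are visited in total.

Fix a node, and let $f^\circ$ be the scores at its first visit. All visits share their last $g$ picks. Their scores are thus within a factor $e^{\epsilon}$ of $f^\circ$, and their pick probabilities are within a factor $e^{2\epsilon}$ of those under $f^\circ$.

Take $Q=\Theta\big((k/(\lambda\epsilon))^2\log(nk^D/\epsilon)\big)$. By \eqref{eq:prob} and Azuma's inequality, the probability that the node commits with some count outside a factor $e^\epsilon$ of the sum of its conditional means is at most $\epsilon k^{-D}$. A union bound over the nodes, in order of first visit, gives total failure probability at most $\epsilon$.

At a node that does not fail, $\hat f_j$ is within a factor $e^{6\epsilon}$ of $f_j^\circ/f_1^\circ$. At any later visit, the reward of every menu under $f_t$ is then within a factor $e^{14\epsilon}$ of its reward under $\hat f$. The best menu under $f_t$ earns at least $\OPT(d)$, because $\EIRD(M)\subseteq\IRD(f_t)$. So the committed menu has conditional expected reward at least $\OPT(d)-28\epsilon$.

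At most $nQk^D$ episodes end at an open node. For $B=\lceil D(nQk^D+1)/\epsilon\rceil$, these episodes and a final unfinished one occupy at most $\epsilon B$ rounds. The first $g$ rounds of the other episodes occupy at most $\epsilon B$ more. The expected average reward is therefore at least $\OPT(d)-O(\epsilon)$. \qed

\subsection{Proof of Theorem~\ref{thm:delay}}

\begin{lemma}[Forgetting]\label{lem:forget}
After some history, show $K_0$ for $W$ rounds, and then run a procedure whose menus depend only on its own coins and on the picks made while it runs. For any two initial histories, the laws of the procedure's coins and picks are within total variation distance $2\epsilon$.
\end{lemma}

\begin{proof}
Run two copies with the same coins, and couple their picks maximally in each round. By \eqref{eq:prob}, two copies that are shown the same menu agree with probability at least $\lambda$. Split the $W$ rounds into intervals of length $g$. With probability at least $1-(1-\lambda^g)^{W/g}\ge1-\epsilon$, the copies agree throughout some interval.

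If two score vectors differ by at most $\zeta$ in each coordinate, their pick distributions on a common menu are within total variation distance $\zeta/\lambda$. So if the last $g+j$ picks agree, the next picks differ with probability at most $2L\gamma^{g+j}/\lambda$. After the first interval of agreement, the copies ever disagree with probability at most $2LH\gamma^g/\lambda\le\epsilon$.
\end{proof}

Let $x^*\in\EIRD(M)$ be optimal for the whole reward sequence, and let $y^*=\alpha x^*\in Y$. Fix a stage that begins after round $t_0$, and condition on the past, which fixes $y$. Let $r^\circ$ be the average of $r_t$ over the stage.

\paragraph{Averaging over the delay.}
Let $\omega$ be the record of coins and picks in the $G$ blocks. Within the blocks, the menus depend on neither $U$ nor the observed rewards. By Lemma~\ref{lem:forget}, the law of $\omega$ given any value of $U$ is within $2\epsilon$ of its law given $U=0$. Let $\tilde\E$ denote expectation when $\omega$ has the latter law and $U$ is uniform and independent of $\omega$. Replacing $\E$ by $\tilde\E$ changes the mean of a bounded function of $(U,\omega)$ by $O(\epsilon)$.

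Number the rounds of the blocks by $\tau=1,\dots,GP$, and let
\[
\bar r_\tau=\frac1J\sum_{j=0}^{J-1}r_{t_0+W+j+\tau}.
\]
Under $\tilde\E$ and given $\omega$, a pick of item $i$ at position $\tau$ has mean reward $\bar r_\tau(i)$. Consecutive vectors $\bar r_\tau$ differ by at most $1/J$ in each coordinate. So within block $\ell$, they are all within $P/J\le\epsilon$ of their block average $\theta_\ell$.

Let $\theta$ be the average of the $\theta_\ell$. For each value of $U$, the blocks cover all but $W+J\le\epsilon GP$ rounds of the stage. Hence $\|\theta-r^\circ\|_\infty\le\epsilon$.

\paragraph{Reward within a stage.}
In block $\ell$, for every $\omega$, the inner OGA guarantees
\[
\frac1N\sum_b\ip{\theta_\ell-d_b}{y-\hat p_b}\le\sqrt{2n/N}\le2\epsilon .
\]
Under $\tilde\E$, the record $\omega$ has the law of a real execution, so the planner guarantees $\tilde\E\ip{d_b}{\hat p_b}\ge\tilde\E\ip{d_b}{y^*}-\epsilon$. Combining these bounds and averaging over blocks, the mean reward per planner round under $\tilde\E$ is at least
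\[
\ip\theta y-\ip{\tilde\E\bar d}{y-y^*}-4\epsilon=\ip\theta{y^*}+\ip{\theta-\tilde\E\bar d}{y-y^*}-4\epsilon .
\]

Item $i$ goes unpicked in its $Q$ rounds with probability at most $(1-\lambda/k)^Q\le\epsilon$. Otherwise the position of its first pick is a function of $\omega$, so the recorded reward has conditional mean within $\epsilon$ of $\theta_\ell(i)$. Thus $\|\tilde\E\hat r-\theta\|_\infty\le2\epsilon$.

We also have $\|y-y^*\|_1\le2$, and planner rounds make up all but a $2\epsilon$ fraction of the stage. Under the true law, the expected average reward of the stage is therefore at least
\[
\ip{r^\circ}{y^*}+\E\ip{\hat r-\bar d}{y-y^*}-O(\epsilon).
\]

\paragraph{Regret bound.}
Suppose there are $\Lambda\ge n/\epsilon^2$ complete stages. On every sample path, the outer OGA ensures that the sum of $\ip{\hat r-\bar d}{y^*-y}$ over the stages is at most $\sqrt{2n\Lambda}\le2\epsilon\Lambda$. We sum the previous bound over stages and discard the final incomplete stage, which has at most $\epsilon T$ rounds. This gives $\Reg_\alpha(T)=O(\epsilon T)$. A stage has length $\poly(n,1/\lambda,1/\epsilon)\cdot(B+g\lambda^{-g})$, which gives the stated condition on $T$. \qed

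\section{Omitted Proofs for Section~\ref{sec:thresholds}}\label{app:cor}

\paragraph{Proof of Corollary~\ref{cor:large}.}
Here $g=O(\log n)$, so $g\lambda^{-g}=n^{O(1)}$. Also $\kappa(\lambda)-\kappa(\lambda')\le1/k\to0$. After rescaling $\epsilon$, Theorems~\ref{thm:plan}(b) and~\ref{thm:delay} give the first case. Theorems~\ref{thm:tree} and~\ref{thm:delay} give $T^*(\alpha,\epsilon)\le k^{O(\log n)}$ for all $\alpha\le1$.

Now let $\alpha>\kappa(\lambda)$, and choose $\beta\in(0,1)$ with $\kappa(\lambda)/(1-\beta)<\alpha$. Apply Lemma~\ref{lem:family} with $s=\lceil\beta k\rceil$, $q=1/2$ and $N=2m$. This uses at most $2k\le n$ items, and we pad it to $n$. For large $n$, the gap $\alpha\ip dx-\val(I)$ is at least a constant $c>0$.

Let $\epsilon<c/4$ and $h=\lfloor\log_{1/\gamma}(\lambda L/(4H^2))\rfloor=\Theta(\log n)$. Since $k\ge\log^3n$, condition (B) of Theorem~\ref{thm:barrier} holds for large $n$. At $T=\lfloor\epsilon\rho^{-h}\rfloor=k^{\Omega(\log n)}$, every algorithm has $\Reg_\alpha(T)\ge(c-3\epsilon)T>\epsilon T$ on some model. \qed

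\medskip
The same construction with $\beta=1-\sqrt\lambda$ has $\ip dx\ge1-\sqrt\lambda$ and $\val(I)\le4\sqrt\lambda+o(1)$. This gives the ordinary regret of $1-O(\sqrt\lambda)$ per round stated in the introduction.

\paragraph{Proof of Corollary~\ref{cor:small}.}
Part (a) is \eqref{eq:exp3} with $B=T$, since EXP3 needs only the observed rewards.

For (b), choose an instance with $c=\alpha\ip dx-\val(I)>0$, pad it to $n$ items, and let $\epsilon<c/4$. Apply case (A) of Theorem~\ref{thm:barrier} with the largest permitted $h$, which is $\Theta(\log L)$. At $T=\lfloor\epsilon\rho^{-h}\rfloor=L^{\Omega(1)}$, every algorithm has $\Reg_\alpha(T)>\epsilon T$ on some model.

Part (c) follows from Theorems~\ref{thm:tree} and~\ref{thm:delay}, because $k^{O(g/\epsilon)}$ and $g\lambda^{-g}$ are polynomial in $L$ for fixed $k$, $\lambda$, $\gamma$ and $\epsilon$. \qed

\end{document}
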